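# Sharp Dimension Thresholds for Cross-Validated Kernel Estimators of Cell Probabilities

Claude

*Autonomous unpublished manuscript*

The Aitchison–Aitken estimator of a cell probability vector $p$ is studied for $N$ observations of $m$ nominal variables with $q$ categories each. Here $q$ is fixed, $m$ may grow with $N$, and every variable has its own bandwidth, chosen by least-squares cross-validation. We find two constants $\lambda_M<\lambda_A$, about $5.54$ and $6.02$ for binary data. If $\limsup m/\log N<\lambda_A$, then, uniformly over all $p$ and with probability tending to one, cross-validation attains the smallest actual summed squared error up to a factor $1+o(1)$ and a remainder $O(\|p\|^2(\log N)^7/N)$. Below $\lambda_M$ the same bound holds in the mean. Both constants are sharp. Beyond $\lambda_A$ we obtain the exact error exponent for a class of diffuse distributions. The breakdown is caused by single pairs of observations, and both thresholds disappear if the contribution of each pair is capped.

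*AMS subject classification:* primary 62G07; secondary 62G20, 62H17.

*Key words and phrases:* sparse contingency tables, product kernels, least-squares cross-validation, oracle inequality, phase transition.

## 1. Introduction

Aitchison and Aitken [1] proposed kernel smoothing for tables with many variables and far more cells than observations. Their estimator allows one bandwidth for each variable, and these bandwidths are commonly selected by least-squares cross-validation (the LS-method). This paper determines how many variables the method can handle.

The theory is best developed for a fixed table; see Bowman *et al.* [5] and Grund [9]. For a single bandwidth, Grund showed that the LS-choice is asymptotically equivalent to the minimizer of the mean summed squared error, although it does not attain the smallest actual error. Her extension to several bandwidths requires the selected vector to lie in the interior of its range. Hall *et al.* [12] and Ouyang *et al.* [17] studied how cross-validation smooths out irrelevant variables, again for a fixed number of variables.

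For growing tables, Burman [6] and Hall and Titterington [13] treat ordered cells whose probabilities derive from a smooth density. The work closest to ours is that of Grund and Hall [10], who let the number of binary variables increase and examine the kernel estimator and cross-validation within particular models for the distribution.

The general theory of cross-validation does not settle the question. The optimality theorems of Hall [11] and C. J. Stone [20] concern a fixed density in a fixed dimension. The finite sample inequalities of Arlot and Lerasle [2] and Lerasle *et al.* [15] involve the supremum of the density and require kernels bounded by a multiple of $N$. For the full Aitchison–Aitken family, the latter condition limits the number of cells to the order of $N$. Birgé [3] discusses the role of the supremum norm in quadratic risk bounds.

We consider $m$ nominal variables with the same fixed number $q$ of categories. We call a selector optimal if it attains the smallest error up to a factor $1+o(1)$ and a remainder of order $m^2(\log N)^5\|p\|^2/N$. In this sense the LS-method is optimal in probability, uniformly over all distributions, when $\lim m/\log N<\lambda_A$, and it is not when the limit exceeds $\lambda_A$ (Theorem 5.1). For the mean error the corresponding constant $\lambda_M$ is strictly smaller (Theorem 5.2). With binary data the critical numbers of cells are about $N^{4.17}$ and $N^{3.84}$. The method thus works for extremely sparse tables, without any smoothness assumption.

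Its failure is abrupt. Theorem 5.3 gives the error exponent beyond $\lambda_A$ for a class of diffuse distributions. For binary data with $m\sim 6.07\log N$ and any distribution with $2^m\|p\|^2$ bounded, the cross-validated estimator is already worse, by a power of $N$, than ignoring the data and reporting equal cell probabilities.

Sections 2 and 3 describe the estimators and the selectors, and Section 4 defines the constants. The threshold theorems are in Section 5. Section 6 describes the LS-choice far above the thresholds. It also shows that no logarithmic threshold arises for a capped criterion, or for a single common bandwidth. Proofs are given in Section 7 and Appendix A, and Appendix B states the inequalities quoted from the literature.

## 2. Kernel Estimators

Let $J=\{0,\dots,q-1\}^m$ be the set of cells and $t=q^m$ their number. The observations $X_1,\dots,X_N\in J$ are independent with cell probability vector $p$. We write $\hat p$ for the vector of relative frequencies, $c_t$ for the vector of equal probabilities, and $e_x$ for the unit vector of cell $x$.

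For a bandwidth $\vartheta\in[0,1]^m$, the estimator of Aitchison and Aitken is $\hat k(\vartheta)=A(\vartheta)\hat p$, where $A(\vartheta)$ has the entries

$$a_{xx'}(\vartheta)=\prod_{v=1}^m\frac{\vartheta_v^{\,1\{x_v\ne x_v'\}}}{1+(q-1)\vartheta_v},\qquad 0^0=1. \tag{2.1}$$

We also use the equivalent parameters

$$\rho_v=\frac{1-\vartheta_v}{1+(q-1)\vartheta_v}\in[0,1]. \tag{2.2}$$

Variable $v$ is left unsmoothed if $\rho_v=1$ and is smoothed out completely if $\rho_v=0$.

## 3. Choosing the Bandwidth

*The Least-Squares Method.* Let $\hat k_{-i}(\vartheta)$ be the estimator computed without $X_i$. Following M. Stone [21], Rudemo [18] and Bowman [4], let $\hat\vartheta_{LS}$ be any minimizer over $[0,1]^m$ of

$$c(\vartheta)=\frac1N\sum_{i=1}^N\|\hat k_{-i}(\vartheta)-e_{X_i}\|^2, \tag{3.1}$$

where $\|\cdot\|$ is the Euclidean norm.

*A Common Bandwidth.* Let $\hat\vartheta_{com}$ minimize (3.1) subject to $\vartheta_1=\dots=\vartheta_m$.

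*The Capped Method.* Let $\hat\vartheta_{cap}$ minimize over $[0,1]^m$

$$c(\vartheta)+\frac{2}{N(N-1)}\sum_{i\ne j}\left(a_{X_iX_j}(\vartheta)-\frac{N\|A(\vartheta)e_x\|^2}{m^2\log^2(Nm)\log N}\right)_+ . \tag{3.2}$$

The norm in (3.2) is the same for all $x$. The added term limits the amount by which one pair of observations can lower the criterion.

*Optimal Bandwidths.* The actual and the mean summed squared error are

$$\delta_A(\vartheta)=\|\hat k(\vartheta)-p\|^2,\qquad \delta_M(\vartheta)=E\delta_A(\vartheta).$$

Their minimizers over $[0,1]^m$ are denoted by $\hat\vartheta_{opt}$ and $\vartheta_{opt}$. As in [9], the mean error $E\delta_A(\hat\vartheta)$ of a selector includes the randomness of $\hat\vartheta$. Clearly $E\delta_A(\hat\vartheta_{opt})\le\delta_M(\vartheta_{opt})$.

## 4. Assumptions and Notations

Throughout, $q\ge2$ is fixed, $N\to\infty$, and both $m$ and $p$ may depend on $N$. Cells of probability zero are allowed. Logarithms are natural. The letter $C$ denotes positive constants that depend only on $q$ and may change from line to line. The remainder in our bounds is

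$$\Delta_N(p)=m^2(\log N)^5\,\|p\|^2/N .$$

For a scalar $\rho\in[0,1]$ put

$$\kappa(\rho)=1+(q-1)\rho,\qquad d(\rho)=1+(q-1)\rho^2,\qquad u(\rho)=\kappa(\rho)/d(\rho).$$

These functions satisfy

$$(q-1)/u=\kappa+q/\kappa-2. \tag{4.1}$$

Hence $u$ increases from $u(0)=1$ to its maximum

$$\gamma=(1+\sqrt q)/2,$$

attained at the point $\rho_0$ with $\kappa(\rho_0)=\sqrt q$, and then decreases to $u(1)=1$.

Let

$$I(\alpha)=\alpha\log(q\alpha)+(1-\alpha)\log\frac{q(1-\alpha)}{q-1}\qquad(1/q\le\alpha\le1),$$

and $I(\alpha)=0$ for $\alpha<1/q$. On $[1/q,1]$ the ratio $I(\alpha)/\alpha$ increases strictly from $0$ to $\log q$. The two critical constants are defined by

$$1/\lambda_A=\max\{\alpha\log u(\rho):\ I(\alpha)\le 2\alpha\log u(\rho)\}, \tag{4.2}$$

$$1/\lambda_M=\max\{\alpha\log u(\rho):\ I(\alpha)\le \alpha\log(\kappa(\rho)u(\rho))\}, \tag{4.3}$$

with $(\alpha,\rho)$ ranging over $[1/q,1]\times[0,1]$. Equivalently, $\lambda_A=1/(\alpha_A\log\gamma)$, where $\alpha_A\in(1/q,1)$ solves $I(\alpha)=2\alpha\log\gamma$. Since $\kappa(\rho_0)>\gamma$, we have $\lambda_M<\lambda_A$. Rounded values are:

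| $q$ | $\lambda_M$ | $\lambda_A$ |
|---|---|---|
| 2 | 5.54 | 6.02 |
| 3 | 3.41 | 3.88 |

For $\ell>1/\log\gamma$, let $\rho(\ell)\in(\rho_0,1)$ solve $\ell\log u(\rho)=1$, and put

$$\chi(\ell)=\ell\log\kappa(\rho(\ell))-2=\ell\log d(\rho(\ell))-1. \tag{4.4}$$

The function $\chi$ is increasing, exceeds $-1$, and tends to infinity. For $\lambda>\lambda_A$, define $\ell_\lambda$ by $\lambda I(\ell_\lambda/\lambda)=2$. Then $\ell_\lambda/\lambda<\alpha_A$, so the monotonicity of $I(\alpha)/\alpha$ gives $\ell_\lambda>1/\log\gamma$.

## 5. Theorems on the Estimator

The first two theorems locate the thresholds. Their positive parts need no assumption on $p$.

**Theorem 5.1.** (i) *Let $m\le\lambda\log N$ for a fixed $\lambda<\lambda_A$. Then, with probability tending to one uniformly in $p$,*

$$\delta_A(\hat\vartheta_{LS})\le\Big(1+\frac C{\log N}\Big)\delta_A(\hat\vartheta_{opt})+C\Delta_N(p). \tag{5.1}$$

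*If in addition $\delta_M(\vartheta_{opt})/\Delta_N(p)\to\infty$, then $\delta_A(\hat\vartheta_{LS})/\delta_A(\hat\vartheta_{opt})\to1$ in probability.*

(ii) *Let $m/\log N\to\lambda\in(\lambda_A,\infty]$ and $p=c_t$. Then $\delta_A(\hat\vartheta_{opt})=0$, whereas for some $\varepsilon>0$*

$$P\{\delta_A(\hat\vartheta_{LS})\ge N^\varepsilon\Delta_N(p)\}\to1 .$$

**Theorem 5.2.** (i) *Let $m\le\lambda\log N$ for a fixed $\lambda<\lambda_M$. Then, for all $N\ge N_0(q,\lambda)$ and all $p$,*

$$E\delta_A(\hat\vartheta_{LS})\le\Big(1+\frac C{\log N}\Big)E\delta_A(\hat\vartheta_{opt})+C\Delta_N(p). \tag{5.2}$$

(ii) *Let $m/\log N\to\lambda\in(\lambda_M,\infty]$ and $p=c_t$. Then $E\delta_A(\hat\vartheta_{LS})\ge N^\varepsilon\Delta_N(p)$ for some $\varepsilon>0$ and all large $N$.*

*Remarks.* 1. Some remainder is necessary in (5.1), since for a fixed table the ratio of the actual errors need not tend to one [9, Theorem 6.2]. If $\|p\|^2(\log N)^7\to0$, the remainder is negligible against the mean error $(1-\|p\|^2)/N$ of the frequency estimator. We have not optimized the power of the logarithm.

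2. The constant $\lambda_A$ arises as follows. If two observations agree in $k$ variables, the selector can put $\rho_v=\rho_0$ on these variables and smooth out all others. The reward that (3.1) gives for this one pair then exceeds the variance term once $\gamma^k$ is of larger order than $N$. Under $p=c_t$ such a pair first appears at $m\sim\lambda_A\log N$. Other distributions produce much closer pairs, but Theorem 5.1(i) shows that none of them causes an earlier breakdown. Between $\lambda_M$ and $\lambda_A$ the harmful pairs are rare, yet costly enough to spoil the mean.

The failure is not confined to $p=c_t$. For a set $V$ of variables, let $p^V$ be the product of the marginal of $p$ on $V$ and the uniform distribution on the other variables. Given $\lambda>\lambda_A$, we use the following assumptions:

**A1.** $t\|p\|^2=N^{o(1)}$.

**A2.** There are sets $V=V_N$ with $|V|=o(\log N)$ and a number $\chi'<\chi(\ell_\lambda)$ such that $t\|p-p^V\|^2=O(N^{\chi'})$.

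**Theorem 5.3.** *Let $m/\log N\to\lambda\in(\lambda_A,\infty)$. Under* A1 *and* A2,

$$t\,\delta_A(\hat\vartheta_{LS})=N^{\chi(\ell_\lambda)+o_p(1)}, \tag{5.3}$$

*whereas $t\,\delta_A(\hat\vartheta_{opt})=O_p(N^{\chi''})$ for some $\chi''<\chi(\ell_\lambda)$.*

*Remarks.* 1. Both assumptions hold if a fixed number of variables have an arbitrary joint distribution and the others are independent uniform noise. Below $\lambda_A$ the scaled error $t\delta_A(\hat\vartheta_{LS})$ is then at most $N^{-1+o_p(1)}$. At $\lambda_A$ the exponent jumps to $\log\sqrt q/\log\gamma-2$, which is about $-0.159$ for binary data.

2. If $\chi(\ell_\lambda)>0$, then A2 follows from A1 with $V=\emptyset$. In this case the LS-estimator is worse than the constant $c_t$ by a power of $N$, for every $p$ satisfying A1. For $q=2$ the exponent vanishes when $\rho=\rho(\ell_\lambda)$ solves $\rho^3+2\rho=1$, that is, at $\lambda\approx6.066$.

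3. We make no claim at the critical values themselves.

## 6. Theorems on the Bandwidth

Far above the thresholds, the LS-bandwidth produces a highly concentrated estimate whatever the data are.

**Theorem 6.1.** *There is a constant $C$ such that, for $N>q$, $m\ge C\log N$ and every sample,*

$$t\,\|\hat k(\hat\vartheta_{LS})\|^2\ge e^{m/C}.$$

The thresholds belong to the criterion (3.1) and are not inherent in the problem of choosing $m$ bandwidths.

**Theorem 6.2.** *Let $N\ge N_0(q)$ and $m\le N^{1/2}/(\log N)^4$. For every $p$, the selector $\hat\vartheta_{cap}$ satisfies* (5.2), *and it satisfies* (5.1) *with probability at least $1-N^{-2m}$.*

With a common bandwidth, even the unmodified criterion has no logarithmic threshold.

**Theorem 6.3.** *Let $N\ge N_0(q)$ and $\log m\le N^{1/5}$. For every $p$, with probability at least $1-C/(\log N)^2$,*

$$\delta_A(\hat\vartheta_{com})\le\Big(1+\frac C{\log N}\Big)\min_{\vartheta_1=\dots=\vartheta_m}\delta_A(\vartheta)+C\log^7(Nm)\,\frac{\|p\|^2}N .$$

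## 7. Proofs

We identify $J$ with the group $\mathbb Z_q^m$. Inner products, the norm $\|\cdot\|_2$ and convolutions refer to the uniform probability measure $\mu$ on $J$. Put $f=tp$ and $F=\|f\|_2^2=t\|p\|^2\ge1$. By (2.2), $t\,a_{xx'}=K_\rho(x-x')$, where

$$K_\rho(z)=\prod_{v:z_v=0}\kappa(\rho_v)\prod_{v:z_v\ne0}(1-\rho_v).$$

Convolution with $K_\rho$ is a self-adjoint operator, also written $K_\rho$, with eigenvalues $\prod_{v\in V}\rho_v\in[0,1]$, $V\subset\{1,\dots,m\}$. Its $n$th power is $K_{\rho^n}$, where powers of $\rho$ are taken coordinatewise. Let

$$D(\rho)=\prod_v d(\rho_v)=\|K_\rho\|_2^2=\max_zK_{\rho^2}(z),\qquad B(\rho)=\|f-K_\rho f\|_2^2 .$$

The scaled error $L(\rho)=t\delta_A(\vartheta)$ satisfies $L\le2t$ and $EL\le B+D/N$. By the Cauchy–Schwarz inequality the density of $X_1-X_2$ is at most $F$, so that

$$Eg(X_1-X_2)\le F\int g\,d\mu\qquad\text{for all }g\ge0. \tag{7.1}$$

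Let $U[g]$ be the average of $g(X_i-X_j)$ over $i\ne j$. Expanding (3.1) gives

$$CV(\rho):=t(c(\vartheta)-1)=\frac{D(\rho)}{N-1}+\frac{N-2}{N-1}U[K_{\rho^2}]-2U[K_\rho]. \tag{7.2}$$

For a cap $T=T(\rho)$, let $CV_T=CV+2U[(K_\rho-T)_+]$. This replaces $K_\rho$ by $K_\rho\wedge T$ in the last term of (7.2).

The parameter set $\Theta$ is either $[0,1]^m$, in which case we put $r=m$, or its diagonal, in which case $r=1$. Let

$$\eta=1/\log N,\qquad y=r\log(Nm),\qquad\Lambda=y^2/\eta,$$

and let $\omega$ be a number with $y^2/\eta^4\le\omega\le N$. Define

$$S(\rho)=B(\rho)+\frac{D(\rho)}N+\frac{\omega F}N,\qquad T_0=\frac{ND}\Lambda,\quad T_1=\frac{N^2S}\Lambda,\quad T_2=2T_1 .$$

Note that $D\le T_0\le T_1$. We call a pair $i\ne j$ *dominant at* $\rho$ if $K_\rho(X_i-X_j)>T_1(\rho)$. Put

$$M(\rho)=N^{-2}\max_{i\ne j}K_\rho(X_i-X_j).$$

Let $M^*$ be the supremum of $M(\rho)$ over those $\rho\in\Theta$ at which some pair is dominant, with $M^*=0$ if there are none. Finally, $\hat\rho$ denotes a minimizer of $CV$ over $\Theta$.

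The following five lemmas are proved in Appendix A. The first two reduce the problem to the study of dominant pairs.

**Lemma 7.1.** *For $N\ge N_0(q)$ there are a random variable $Z$ and an event $\Omega$ with $P(\Omega)\ge1-e^{-2y}$ on which, for all $\rho\in\Theta$ and $T\in\{T_0,T_1,T_2\}$,*

$$|CV_T(\rho)-Z-S(\rho)|\le C\eta S(\rho),\qquad |L(\rho)+\omega F/N-S(\rho)|\le C\eta S(\rho). \tag{7.3}$$

**Lemma 7.2.** *On $\Omega$, for all $\rho\in\Theta$,*

$$\tfrac12S(\rho)-Cy^2M(\rho)\le CV(\rho)-Z\le3S(\rho)-4M(\rho), \tag{7.4}$$

*and*

$$L(\hat\rho)\le(1+C\eta)\min_\Theta L+C\eta\omega F/N+Cy^2M^*. \tag{7.5}$$

*A minimizer of $CV_{T_0}$ satisfies* (7.5) *without the last term.*

**Lemma 7.3.** *Let $z\in J$ have at most $k$ zero coordinates, where $k\ge1$ is an integer. For each $\rho\in[0,1]^m$ there is a scalar $\bar\rho\in[0,1]$ with*

$$K_\rho(z)\le\kappa(\bar\rho)^k,\qquad K_\rho(z)/D(\rho)\le u(\bar\rho)^k,\qquad D(\rho)\ge d(\bar\rho)^k .$$

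The next inequality is the reason why no distribution breaks down earlier than the uniform one.

**Lemma 7.4.** *Define $\beta$ by $\gamma^\beta=(q-1)\alpha_A/(1-\alpha_A)$. Then $\gamma^\beta>4\gamma^2>q$,*

$$\log\frac{q-1+\gamma^\beta}{q}=\frac{\beta-2}{\lambda_A}, \tag{7.6}$$

*and*

$$\kappa(\rho)\,u(\rho)^{\beta-2}\le\gamma^\beta\qquad\text{for all }\rho\in[0,1]. \tag{7.7}$$

In the rest of this section, except in the proof of Theorem 6.3, we take $\Theta=[0,1]^m$ and $\omega=y^2/\eta^4$. For $m\le N$ this gives $\eta\omega F/N\le4t\Delta_N(p)$. If $m=O(\log N)$, then $y$, $\Lambda$ and $\omega$ are bounded by powers of $\log N$. Let $k_{\max}$ be the largest number of variables in which two of the observations agree.

**Lemma 7.5.** *Let $m=O(\log N)$ and $\ell>1/\log\gamma$. Assume* A1, *and* A2 *with $\ell$ in place of $\ell_\lambda$. Consider any sequence of samples in $\Omega$, of sizes tending to infinity, such that $k_{\max}\le(\ell+o(1))\log N$ and some pair agrees on all of $V$ and in $(\ell+o(1))\log N$ further variables. Along this sequence, $L(\hat\rho)=N^{\chi(\ell)+o(1)}$.*

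*Proof of Theorem 5.1.* (i) By (7.5) it suffices to show that $P(M^*>0)\to0$ uniformly in $p$. Suppose that a pair agreeing in exactly $k$ variables is dominant at $\rho$. Write $K$ for its kernel value, and $B$, $D$ for $B(\rho)$, $D(\rho)$. Then

$$K/D\ge N/\Lambda,\qquad K\ge N^2B/\Lambda . \tag{7.8}$$

Let $n=\lceil\log N\rceil$. Since $1-x^n\le n(1-x)$ on $[0,1]$, we have $\|f-K_{\rho^n}f\|_2\le n\sqrt B$. Since $f$ is a probability density, $\|K_{\rho^n}f\|_2^2\le D(\rho^n)$. The triangle inequality therefore leaves two cases.

*Case 1: $F\le4n^2B$.* Apply (7.7) to each variable in which the pair agrees. The other variables contribute factors at most one. With (7.8) we obtain

$$\gamma^{\beta k}\ge K\,(K/D)^{\beta-2}\ge\frac{N^\beta F}{4n^2\Lambda^{\beta-1}} .$$

*Case 2: $F\le4D(\rho^n)$.* Because $\gamma^\beta>q$, there is a number $\rho_+<1$, depending only on $q$, such that $q\,u(x)^\beta\le\gamma^\beta$ and $q(1-x)^\beta\le1$ for $x\in[\rho_+,1]$. Write $(K/D)^\beta D(\rho^n)$ as a product over the variables. A variable with $\rho_v\ge\rho_+$ contributes at most $\gamma^\beta$ if the pair agrees in it, and at most $1$ otherwise. For the remaining variables these bounds hold up to the factor $1+q\rho_+^{2n}$. As $m\rho_+^{2n}$ is bounded,

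$$C\gamma^{\beta k}\ge(K/D)^\beta D(\rho^n)\ge\frac{N^\beta F}{4\Lambda^\beta}.$$

In both cases $\gamma^{\beta k}\ge N^\beta F/(\log N)^C$ for large $N$, and this condition no longer involves $\rho$. For a given pair, (7.1) and (7.6) yield

$$E\gamma^{\beta k}\le F\Big(\frac{q-1+\gamma^\beta}{q}\Big)^m=Fe^{(\beta-2)m/\lambda_A}.$$

The factor $F$ cancels in Markov's inequality. Summing over the pairs,

$$P(M^*>0)\le(\log N)^C\exp\{-(\beta-2)(\log N-m/\lambda_A)\}\to0,$$

since $\beta>2$. This proves (5.1). On $\Omega$, (7.3) also gives

$$\min L\ge(1-C\eta)\,t\delta_M(\vartheta_{opt})-Ct\Delta_N(p),$$

and the statement on the ratio follows.

(ii) The bandwidth $(1,\dots,1)$ has error zero. For finite $\lambda$ apply Theorem 5.3, recalling that $\chi>-1$. For $\lambda=\infty$, Theorem 6.1 gives $L(\hat\rho)\ge e^{m/C}-1$. The proofs of these two theorems, given below, do not use the present one. ∎

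*Proof of Theorem 5.2.* (i) The complement of $\Omega$ contributes at most $2te^{-2y}\le2/N$ to $EL(\hat\rho)$. By (7.5) it remains to show that $y^2EM^*\le F/N$ for large $N$.

Fix $\lambda'\in(\lambda,\lambda_M)$. By (4.3) and compactness, there is $\varepsilon>0$ such that, on $[1/q,1]\times[0,1]$,

$$\alpha\log u(\rho)\ge1/\lambda'\quad\Longrightarrow\quad I(\alpha)\ge\alpha\log(\kappa(\rho)u(\rho))+\varepsilon . \tag{7.9}$$

Suppose that a pair agreeing in exactly $k$ variables is dominant at some parameter, with kernel value $K$. Then $k\ge1$, since $T_1\ge1$. Put $\alpha=\max(k/m,1/q)$. Lemma 7.3 and (7.8) provide $\bar\rho$ with

$$K\le\kappa(\bar\rho)^{\alpha m},\qquad u(\bar\rho)^{\alpha m}\ge N/\Lambda .$$

For large $N$ the premise of (7.9) thus holds at $(\alpha,\bar\rho)$. Moreover $\gamma^m\ge N/\Lambda$. Hence, for some $\varepsilon'>0$ depending only on $q$ and $\lambda$,

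$$K\le e^{mI(\alpha)-\varepsilon m}\,\Lambda/N\le e^{mI(\alpha)}N^{-1-\varepsilon'} .$$

By (7.1) and (B.3), a given pair agrees in exactly $k$ variables with probability at most $Fe^{-mI(\alpha)}$. Summing over $k$ and over the pairs gives $EM^*\le mFN^{-1-\varepsilon'}$, as required.

(ii) The case $\lambda=\infty$ is covered by Theorem 6.1, so let $\lambda$ be finite. Let $(\alpha_*,\rho_*)$ attain (4.3), and put $\ell_*=\lambda_M\alpha_*=1/\log u(\rho_*)$. We have $\alpha_*\ge\alpha_A>1/q$ and $\ell_*/\lambda<\alpha_*$. Therefore

$$\lambda I(\ell_*/\lambda)<\ell_*I(\alpha_*)/\alpha_*\le\ell_*\log\kappa(\rho_*)+1 .$$

By continuity we can choose $\ell\in(\ell_*,\lambda)$ with $\lambda I(\ell/\lambda)<\ell\log\kappa(\rho_*)+1$. As $\ell\log u(\rho_*)>1$, we have $\ell>1/\log\gamma$ and $\rho_*<\rho(\ell)$. Thus

$$\chi(\ell)+2-\lambda I(\ell/\lambda)>-1 . \tag{7.10}$$

Let $W$ count the pairs $i<j$ that agree in at least $\ell\log N$ variables. By (B.3), $EW=N^{2-\lambda I(\ell/\lambda)+o(1)}$. Under $p=c_t$ the differences $X_i-X_j$, $i<j$, are pairwise independent, so

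$$P(W>0)\ge\frac{(EW)^2}{EW^2}\ge\frac{EW}{1+EW}.$$

The probability of $\Omega^c$ is smaller than every power of $N^{-1}$.

Uniformly on $\{W>0\}\cap\Omega$ we have $L(\hat\rho)\ge N^{\chi(\ell)-o(1)}$. Indeed, any sequence of samples in this event has a subsequence along which $k_{\max}/\log N$ converges to some $\ell'\in[\ell,\lambda]$. Lemma 7.5 applies to it with $V=\emptyset$, and $\chi(\ell')\ge\chi(\ell)$. Consequently

$$EL(\hat\rho)\ge N^{\chi(\ell)-o(1)}\min\{1,N^{2-\lambda I(\ell/\lambda)}\}.$$

The assertion follows from (7.10) and $\chi(\ell)>-1$. ∎

*Proof of Theorem 5.3.* We show that the conditions of Lemma 7.5, with $\ell=\ell_\lambda$, hold with probability tending to one. For $\alpha\in(\ell/\lambda,1)$, (7.1) and (B.3) give

$$P(k_{\max}\ge\alpha m)\le N^2Fe^{-mI(\alpha)}\to0 .$$

It remains to find a close pair. The most probable configuration of the variables in $V$ has probability at least $q^{-|V|}$. With probability tending to one, at least $N'=\lfloor Nq^{-|V|}/2\rfloor=N^{1-o(1)}$ observations have this configuration. Condition on which observations have it. Let $X_1',\dots,X_{N'}'$ be the first $N'$ of them, restricted to the $m'=m-|V|$ other variables. They are independent, with a common density $f'$ satisfying

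$$\int f'\log f'\le\log\|f'\|_2^2\le\log(q^{|V|}F)=o(m).$$

By (B.4) we may construct independent pairs $(X_i',Y_i)$ in which $Y_i$ is uniform and the expected Hamming distance between $X_i'$ and $Y_i$ is $o(m)$.

Fix $\alpha\in(1/q,\ell/\lambda)$ and $\varepsilon>0$. Let $W$ count the pairs $i<j$ for which $Y_i$ and $Y_j$ agree in at least $\alpha m'$ variables. Then $EW\to\infty$ by (B.3), and $W/EW\to1$ in probability by pairwise independence.

Call $i$ exceptional if $X_i'$ and $Y_i$ differ in more than $\varepsilon m$ variables. This has probability $o(1)$. Since $Y_i-Y_j$ is independent of $(X_i',Y_i)$, the expected number of pairs counted by $W$ that contain an exceptional index is $o(EW)$. Hence, with probability tending to one, two of the $X_i'$ agree in at least $\alpha m'-2\varepsilon m$ variables. Letting $\alpha\to\ell/\lambda$ and $\varepsilon\to0$ sufficiently slowly, we obtain (5.3) from Lemma 7.5.

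Finally, take $\rho_v=1$ on $V$ and $\rho_v=0$ elsewhere. Then $EL(\rho)\le O(N^{\chi'})+q^{|V|}/N$, which gives the statement on $\hat\vartheta_{opt}$. ∎

*Proof of Theorem 6.1.* In each variable, two of the first $q+1$ observations agree. Hence some pair agrees in $k\ge m/q^2$ variables. Put $\rho_v=\rho_0$ on these variables and $\rho_v=0$ elsewhere. The kernel value of the pair is $q^{k/2}=\gamma^kD(\rho)$, and $\gamma^k\ge N^2$ if $m/\log N$ is large enough. By (7.2),

$$-2\exp\Big(q\sum_v\hat\rho_v\Big)\le CV(\hat\rho)\le CV(\rho)\le D(\rho)-\frac{4q^{k/2}}{N^2}\le-\frac{3q^{k/2}}{N^2}.$$

For $m/\log N$ large enough it follows that $\sum_v\hat\rho_v\ge\varepsilon m$, where $\varepsilon>0$ depends only on $q$. Thus $\log D(\hat\rho)\ge\frac12\sum_v\hat\rho_v^2\ge\varepsilon^2m/2$. Since the kernel is nonnegative, $t\|\hat k(\hat\vartheta_{LS})\|^2\ge D(\hat\rho)/N$, and the assertion follows. ∎

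*Proof of Theorem 6.2.* The restriction on $m$ ensures $\omega\le N$. Minimizing (3.2) is the same as minimizing $CV_{T_0}$, so Lemma 7.2 gives (5.1) on $\Omega$. Furthermore $P(\Omega^c)\le N^{-2m}$, and $\Omega^c$ contributes at most $2/N$ to the mean of $L$. This gives (5.2). ∎

*Proof of Theorem 6.3.* Let $\Theta$ be the diagonal, parametrized by a scalar $\rho$, and take $\omega=y^4/\eta^4$. Then $\omega\le N$ for large $N$, and $\eta\omega\le\log^7(Nm)$. By (7.5) it suffices to prove $P(M^*>0)\le C\eta^2$.

Put $x_l=\sqrt{l/m}$ and $D_l=D(x_l)=(1+(q-1)l/m)^m$ for $l=0,\dots,m$. Then $e^{1/2}\le D_{l+1}/D_l\le e^q$. We claim that, pointwise,

$$K_\rho\le C\max(K_{x_l},K_{x_{l+1}})\qquad\text{for }\rho\in[x_l,x_{l+1}].$$

If $x_{l+1}\le\frac12$, this holds because $|\partial_\rho^2\log K_\rho|\le Cm$ and the interval has length at most $m^{-1/2}$. Otherwise the interval has length at most $2/m$, and $K_\rho\le e^{qm(\rho-x_l)}K_{x_l}$.

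A dominant pair therefore satisfies $K_{x_l}(X_i-X_j)\ge N(D_l+\omega F)/(C\Lambda)$ for some $l$. By (7.1), the second moment of the left side is at most $FD_l$. Since the $D_l$ grow geometrically,

$$P(M^*>0)\le C\Lambda^2\sum_l\frac{FD_l}{(D_l+\omega F)^2}\le\frac{C\Lambda^2}{\omega}=C\eta^2 .\qquad∎$$

## A. Appendix

*Proof of Lemma 7.1.* We use the Hoeffding decomposition of the criterion, as is usual in the theory of cross-validation [15, 20]. The bounds must be arranged so that neither $\max f$ nor $\max K_\rho$ enters.

Write $Pg=\langle f,g\rangle$ and $P_Ng=N^{-1}\sum_ig(X_i)$. In Steps 1–3, $\rho$ and $T$ are fixed and $K=K_\rho$. We apply (B.1) and (B.2) with $\zeta=C_0y$, where $C_0$ is chosen in Step 4, and we work on the event where these inequalities hold. Put $s=\sqrt{DF}$ and $\bar s=N\eta^2S/y$. The definitions give

$$s\le\frac{NS}{\sqrt\omega}\le\bar s,\qquad\frac{y^2T}{N^2}\le2\eta S,\qquad\frac{s^2}T\le\frac{\Lambda F}N\le\eta S. \tag{A.1}$$

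*Step 1: quadratic terms.* Let $g$ be $K\wedge T$ or $K_{\rho^2}$. In both cases $g$ is even, $0\le g\le T$ and $\|g\|_2^2\le D$. The Cauchy–Schwarz inequality and (7.1) yield

$$0\le g*f\le\min(s,T),\qquad Eg(X_1-X_2)^2\le s^2,\qquad\max_xEg(x-X_1)^2\le Ts .$$

The degenerate kernel

$$H(x,x')=g(x-x')-g*f(x)-g*f(x')+P(g*f)$$

therefore satisfies $|H|\le2T$, $EH^2\le s^2$ and $\max_xEH(x,X_1)^2\le4Ts$. By (B.2), its average over the pairs is at most

$$C\Big(\frac{ys}N+\frac{y^{3/2}\sqrt{Ts}}{N^{3/2}}+\frac{y^2T}{N^2}\Big)$$

in absolute value. The middle term is the geometric mean of the other two. Hence, by (A.1),

$$U[g]=(2P_N-P)(g*f)+O(\eta S). \tag{A.2}$$

Let $\varphi=(K-T)_+*f$. Then $0\le\varphi\le s$, and $P\varphi\le EK(X_1-X_2)^2/T\le s^2/T\le\eta S$. Since $P\varphi^2\le sP\varphi$, (B.1) gives $P_N\varphi\le C\eta S$. Thus

$$U[K\wedge T]=(2P_N-P)Kf+O(\eta S). \tag{A.3}$$

*Step 2: linear terms.* Let $g$ be a nonrandom function with $\|g\|_\infty\le6\bar s$ and $\|g\|_2^2\le4S$. Splitting $f$ into $Kf$ and $f-Kf$, we find

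$$Pg^2=\langle Kf,g^2\rangle+\langle f-Kf,g^2\rangle\le s\|g\|_2^2+\sqrt B\,\|g\|_\infty\|g\|_2\le C\bar sS .$$

By (B.1),

$$|(P_N-P)g|\le C\big(\sqrt{y\bar sS/N}+y\bar s/N\big)\le C\eta S. \tag{A.4}$$

*Step 3: the two expansions.* By (A.2), $U[K_{\rho^2}]\le2s+C\eta S$. Hence both $U[K_{\rho^2}]/N$ and $D/N^2$ are $O(\eta S)$. Put

$$g_\rho=K^2f-2Kf=(1-K)^2f-f,$$

where $K^2$ is the square of the operator. Then $Pg_\rho=B-F$. From (7.2), (A.2) and (A.3),

$$CV_T=D/N+B-F+2(P_N-P)g_\rho+O(\eta S).$$

Let $\rho^\circ$ minimize $S$ over $\Theta$. As $S(\rho^\circ)\le S(\rho)$, the function $g_\rho-g_{\rho^\circ}$ is bounded by $6\bar s$. Its norm is at most $\sqrt{B(\rho)}+\sqrt{B(\rho^\circ)}\le2\sqrt S$. Thus (A.4) applies to it, and the first part of (7.3) holds with

$$Z=-F-\omega F/N+2(P_N-P)g_{\rho^\circ}.$$

Similarly,

$$L=\frac DN+\frac{N-1}NU[K_{\rho^2}]-2P_NKf+F=\frac DN+B+2(P_N-P)(K^2f-Kf)+O(\eta S).$$

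The function $K^2f-Kf$ is bounded by $2s$ and has squared norm at most $B$. So (A.4) gives the second part of (7.3).

*Step 4: uniformity.* Let $h=(Nm)^{-3}$. Call $\rho$ and $\rho'$ close if, for each $v$, the logarithms of $\max(1-\rho_v,h/t)$ and $\max(1-\rho_v',h/t)$ differ by at most $h$. There is a grid in $\Theta$ with at most

$$\big(2+h^{-1}\log(t/h)\big)^r\le e^{Cy}$$

points such that every $\rho\in\Theta$ is close to one of them. For $C_0$ large enough, Steps 1–3 hold simultaneously on the grid, for all three caps, with probability at least $1-e^{-2y}$. This defines $\Omega$.

For close points, $|\rho_v-\rho_v'|\le2h$ and

$$K_\rho(z)\le(1+Cmh)K_{\rho'}(z)+Ch\qquad\text{for all }z. \tag{A.5}$$

Indeed, if $1-\rho_v'<h/t$ for some $v$ with $z_v\ne0$, then $K_\rho(z)\le Ch$. Otherwise each factor grows by a ratio of at most $1+Ch$. The same bound holds for $K_{\rho^2}$ and $K_{\rho'^2}$, and with the two points interchanged.

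Now $mh\le N^{-3}$, and $D$, $F$, $s$ are all at most $NS$. It follows from (A.5) and $B=F-2PKf+PK^2f$ that $B$, $D/N$, $U[K_{\rho^2}]$ and $P_NKf$ change by $O(N^{-2}S)$ between close points. The quantities $S$ and $T$ change by factors $1+O(N^{-2})$. Therefore $K_\rho\wedge T$ changes pointwise by $O(N^{-2}T+h)=O(\eta S)$. This extends (7.3) from the grid to $\Theta$. ∎

*Proof of Lemma 7.2.* The pair attaining $M(\rho)$ occurs twice in $U$. By (7.3),

$$CV=CV_{T_1}-2U[(K_\rho-T_1)_+]\le Z+(1+C\eta)S-4(M-S/\Lambda)_+ . \tag{A.6}$$

Comparing the caps $T_1$ and $T_2$ gives

$$2T_1\,U[1\{K_\rho>T_2\}]\le CV_{T_1}-CV_{T_2}\le C\eta S,$$

so that $U[1\{K_\rho>T_2\}]\le Cy^2/N^2$. Hence

$$CV=CV_{T_2}-2U[(K_\rho-T_2)_+]\ge Z+(1-C\eta)S-Cy^2M\,1\{N^2M>T_1\}. \tag{A.7}$$

For large $N$, (A.6) and (A.7) imply (7.4). They also imply

$$S(\hat\rho)\le(1+C\eta)\min_\Theta S+Cy^2M^* .$$

By (7.3), the same inequality holds with $L+\omega F/N$ in place of $S$. Subtracting $\omega F/N$ gives (7.5). For a minimizer of $CV_{T_0}$, (7.3) gives $S\le(1+C\eta)\min_\Theta S$ directly, and we conclude in the same way. ∎

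*Proof of Lemma 7.3.* Put $x=\log\kappa\in[0,\log q]$ and $w(x)=e^x+qe^{-x}\le q+1$. By (4.1), $\log u=\log(q-1)-\log(w-2)$, and

$$\frac{d^2}{dx^2}\log(w-2)=\frac{4q-2w}{(w-2)^2}\ge0 .$$

So $\log u$ is a concave function of $\log\kappa$.

List the values $\rho_v$ with $z_v=0$, and add zeros to obtain $k$ values. Choose $\bar\rho$ so that $\prod\kappa=\kappa(\bar\rho)^k$ over this list. Jensen's inequality gives $\prod u\le u(\bar\rho)^k$, and hence $\prod d\ge d(\bar\rho)^k$. Each remaining variable contributes a factor at most one to $K_\rho(z)$ and at least one to $D(\rho)$. ∎

*Proof of Lemma 7.4.* Put $w=\sqrt q$ and $\alpha'=\gamma/w\in(\frac12,1)$. Then $\gamma^2/q=\alpha'^2$ and $(q-1)/q=4\alpha'(1-\alpha')$, so that

$$I(\alpha')-2\alpha'\log\gamma=-\log\alpha'-(1-\alpha')\log4 .$$

The right side is strictly convex in $\alpha'$ and vanishes at $\frac12$ and $1$. It is therefore negative, which shows $\alpha_A>\alpha'$. Thus

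$$\gamma^\beta>\frac{(q-1)\alpha'}{1-\alpha'}=(w+1)^2=4\gamma^2>q .$$

Direct substitution gives

$$\log\frac{q-1+\gamma^\beta}q=\log\frac{q-1}{q(1-\alpha_A)}=\alpha_A\beta\log\gamma-I(\alpha_A)=(\beta-2)\alpha_A\log\gamma,$$

which is (7.6).

For (7.7), write $u=\gamma^\tau$ with $\tau\in[0,1]$. Since $\gamma^{\beta-2}>4$, we have $\kappa u^{\beta-2}/\gamma^\beta\le\kappa\,4^{\tau-1}/\gamma^2$. It is thus enough to prove

$$\kappa\,4^\tau\le4\gamma^2 . \tag{A.8}$$

Suppose first that $w\ge5$. From $\rho\kappa\le d$ we get $\rho\le1/u$, and so

$$\kappa\,4^\tau\le4^\tau+(q-1)(4/\gamma)^\tau .$$

The right side is convex in $\tau$, with values $w^2$ at $\tau=0$ and $8w-4$ at $\tau=1$. Both are at most $(w+1)^2$.

Now let $w<5$. If $\kappa\le\gamma^2$, then (A.8) is clear. Otherwise $\kappa=\gamma^24^\sigma$ with $\sigma\in(0,1)$, and we must show $\tau\le1-\sigma$. With $x=\sigma\log2$,

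$$\sqrt\kappa-\frac w{\sqrt\kappa}=\Big(\gamma-\frac w\gamma\Big)\cosh x+\Big(\gamma+\frac w\gamma\Big)\sinh x .$$

We use $(a+b)^2\ge4ab$, $\cosh x\sinh x\ge x$ and $4(\gamma^2-w)=(w-1)^2$ to obtain

$$\Big(\sqrt\kappa-\frac w{\sqrt\kappa}\Big)^2\ge(w-1)^2\Big(1+\frac w{\gamma^2}\Big)\sigma\log2\ge\sigma(w-1)^2 .$$

The last step holds because $w/\gamma^2\ge5/9$ and $\frac{14}9\log2>1$. By (4.1) and the convexity of $\sigma\mapsto\gamma^{\sigma-1}$,

$$\frac{q-1}u\ge2(w-1)+\sigma(w-1)^2=(q-1)\Big(\sigma+\frac{1-\sigma}\gamma\Big)\ge(q-1)\gamma^{\sigma-1}.$$

Hence $\tau\le1-\sigma$. ∎

*Proof of Lemma 7.5.* Fix $x\in(\rho_0,\rho(\ell))$. Put $\rho_v=1$ on $V$, $\rho_v=x$ on the other variables in which the given pair agrees, and $\rho_v=0$ elsewhere. Then

$$M(\rho)\ge N^{\ell\log\kappa(x)-2+o(1)},\qquad D(\rho)/N=N^{\ell\log d(x)-1+o(1)} .$$

Since $\ell\log u(x)>1$, we have $D(\rho)/N=o(M(\rho))$. Also $\omega F/N=N^{-1+o(1)}=o(M(\rho))$. The operator $K_\rho$ fixes $tp^V$, so $B(\rho)\le t\|p-p^V\|^2=O(N^{\chi'})$. This too is $o(M(\rho))$ if $x$ is close enough to $\rho(\ell)$.

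By (7.4), $CV(\rho)-Z\le-M(\rho)$ for large $N$. We now use $CV(\hat\rho)\le CV(\rho)$ and the lower bound in (7.4), and let $x\uparrow\rho(\ell)$. This gives

$$M(\hat\rho)\ge N^{\chi(\ell)-o(1)},\qquad D(\hat\rho)/N\le S(\hat\rho)\le N^{o(1)}M(\hat\rho). \tag{A.9}$$

Apply Lemma 7.3 to $\hat\rho$ and the pair attaining $M(\hat\rho)$, with $k=k_{\max}=(\ell+o(1))\log N$. The first part of (A.9) gives $\kappa(\bar\rho)\ge\kappa(\rho(\ell))-o(1)$. The second gives $u(\bar\rho)\ge u(\rho(\ell))-o(1)$. As $\kappa$ is strictly increasing and $u$ is strictly decreasing on $[\rho_0,1]$, it follows that $\bar\rho\to\rho(\ell)$. Therefore

$$N^{\chi(\ell)+o(1)}=\frac{d(\bar\rho)^k}N\le S(\hat\rho)\le N^{o(1)}\frac{\kappa(\bar\rho)^k}{N^2}=N^{\chi(\ell)+o(1)} .$$

The assertion follows from (7.3), since $\omega F/N=N^{-1+o(1)}$ and $\chi(\ell)>-1$. ∎

## B. Appendix

The following known results are used above. In (i) and (ii), $X_1,\dots,X_N$ are independent and identically distributed, $\zeta\ge1$, and $C$ is an absolute constant.

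(i) *Bernstein's inequality.* For bounded $g$, with probability at least $1-2e^{-\zeta}$,

$$|(P_N-P)g|\le C\big(\sqrt{\zeta Pg^2/N}+\zeta\|g\|_\infty/N\big). \tag{B.1}$$

(ii) *Degenerate U-statistics* (Giné *et al.* [8]; Houdré and Reynaud-Bouret [14]). Let $H$ be bounded and symmetric, with $EH(x,X_1)=0$ for all $x$. With probability at least $1-Ce^{-\zeta}$,

$$\Big|\sum_{i\ne j}H(X_i,X_j)\Big|\le C\Big\{\zeta N\big(EH(X_1,X_2)^2\big)^{1/2}+\zeta^{3/2}\big(N\sup_xEH(x,X_1)^2\big)^{1/2}+\zeta^2\|H\|_\infty\Big\}. \tag{B.2}$$

Here the operator norm in the published inequality has been bounded by the Hilbert–Schmidt norm.

(iii) *Binomial tails.* If $k$ is binomial with parameters $m$ and $1/q$, then

$$P(k\ge\alpha m)\le e^{-mI(\alpha)}\qquad(0\le\alpha\le1). \tag{B.3}$$

Moreover $P(k\ge\alpha_mm)=e^{-mI(\alpha)+o(m)}$ whenever $\alpha_m\to\alpha<1$.

(iv) *Marton's inequality* [16]. Let $X$ have density $f$ with respect to the uniform distribution $\mu$ on $\mathbb Z_q^m$. Then $X$ can be coupled with $Y\sim\mu$ so that

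$$E\,\#\{v:X_v\ne Y_v\}\le C\Big(m\int f\log f\,d\mu\Big)^{1/2}. \tag{B.4}$$

## References

[1] Aitchison, J., and Aitken, C. G. G. (1976). Multivariate binary discrimination by the kernel method. *Biometrika* **63** 413–420.

[2] Arlot, S., and Lerasle, M. (2016). Choice of V for V-fold cross-validation in least-squares density estimation. *J. Mach. Learn. Res.* **17**(208) 1–50.

[3] Birgé, L. (2014). Model selection for density estimation with $L_2$-loss. *Probab. Theory Related Fields* **158** 533–574.

[4] Bowman, A. W. (1984). An alternative method of cross-validation for the smoothing of density estimates. *Biometrika* **71** 353–360.

[5] Bowman, A. W., Hall, P., and Titterington, D. M. (1984). Cross-validation in nonparametric estimation of probabilities and probability densities. *Biometrika* **71** 341–351.

[6] Burman, P. (1987). Smoothing sparse contingency tables. *Sankhyā Ser. A* **49** 24–36.

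[7] Chiu, S.-T. (1991). The effect of discretization error on bandwidth selection for kernel density estimation. *Biometrika* **78** 436–441. [This paper and [19] describe the failure of the LS-method under tied continuous data, a precursor of the close-pair effect studied here.]

[8] Giné, E., Latała, R., and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, pp. 13–38. Birkhäuser, Boston.

[9] Grund, B. (1993). Kernel estimators for cell probabilities. *J. Multivariate Anal.* **46** 283–308.

[10] Grund, B., and Hall, P. (1993). On the performance of kernel estimators for high-dimensional, sparse binary data. *J. Multivariate Anal.* **44** 321–344.

[11] Hall, P. (1983). Large sample optimality of least squares cross-validation in density estimation. *Ann. Statist.* **11** 1156–1174.

[12] Hall, P., Racine, J., and Li, Q. (2004). Cross-validation and the estimation of conditional probability densities. *J. Amer. Statist. Assoc.* **99** 1015–1026.

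[13] Hall, P., and Titterington, D. M. (1987). On smoothing sparse multinomial data. *Austral. J. Statist.* **29** 19–37.

[14] Houdré, C., and Reynaud-Bouret, P. (2003). Exponential inequalities, with constants, for U-statistics of order two. In *Stochastic Inequalities and Applications*, pp. 55–69. Birkhäuser, Basel.

[15] Lerasle, M., Magalhães, N., and Reynaud-Bouret, P. (2016). Optimal kernel selection for density estimation. In *High Dimensional Probability VII*, pp. 425–460. Birkhäuser, Cham.

[16] Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* **32** 445–446.

[17] Ouyang, D., Li, Q., and Racine, J. (2006). Cross-validation and the estimation of probability distributions with categorical data. *J. Nonparametr. Statist.* **18** 69–100.

[18] Rudemo, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* **9** 65–78.

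[19] Silverman, B. W. (1986). *Density Estimation for Statistics and Data Analysis.* Chapman & Hall, London.

[20] Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12** 1285–1297.

[21] Stone, M. (1974). Cross-validation and multinomial prediction. *Biometrika* **61** 509–515.
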